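# Indegree Times Outdegree Must Exceed Alphabet Size: Sparse Fuzzy Automata and Their Recurrent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Omlin, Giles and Thornber map a fuzzy finite-state automaton (FFA) into a recurrent neural network after replacing it by an equivalent automaton. The indegree of that automaton governs the weight strength of the network, and its outdegree governs the fan-out. We ask how small both degrees can be made at the same time. We prove that all regular languages over $m$ symbols, crisp or fuzzy, have automata of indegree at most $r$ and outdegree at most $s$ if and only if $rs>m$. The same threshold holds for reproducing the active weight sets of FFAs when hidden states are allowed. Without hidden states it becomes $r>m$. For $r,s\ge2$ and $rs>m$, polynomially many states suffice, and we determine the best exponent to within a factor of five. As a consequence, the weight strength needed for stable encodings of outdegree $s\le m$ is $2\ln(m/s)$ up to lower-order terms.

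## 1 Introduction

### 1.1 Motivation

The synthesis method of Omlin, Giles and Thornber [12] has two steps. A FFA is first transformed so that all transitions entering a state on a given symbol have the same weight. Each state then becomes a neuron and each transition a second-order connection. Their stability conditions depend on the indegree of the transformed automaton, and the fan-out of a neuron depends on its outdegree. Both degrees are counted per input symbol. Hardware limits both the size of weights and the fan-out, yet the transformation of [12] reduces neither degree.

Since the automaton is transformed anyway, it is natural to ask what the best transformation could achieve. The subset construction reduces the outdegree to one, and its mirror image reduces the indegree to one. Each can cost exponentially many states, and neither controls the other degree. Which *pairs* of degrees can always be attained, and at what cost?

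The answer has a simple interpretation. Outdegree limits how fast an automaton can guess, and indegree limits how fast it can forget. To check relations among neighboring symbols, an automaton must either guess symbols before they arrive or record them and forget them later. The two rates together must therefore keep up with the input. We show that any surplus, however small, suffices for every regular language, and that some surplus is necessary.

### 1.2 Background

Stable encodings of deterministic automata were given in [11] and extended to other architectures in [4]. Nondeterministic automata were encoded directly in [5], and fuzzy automata in [12]. These works derive sufficient weights from the automaton at hand, whereas we optimize over all automata with the required behavior.

The closest earlier work in automata theory concerns *reversible* automata, the case $r=s=1$. Pin [14] characterized their languages, which form a proper subclass of the regular languages. Nondeterminism [6] and irreversibility [2] have also been measured separately, by the branching along whole computations and by the number of forbidden patterns, respectively. We know of no earlier determination of the attainable pairs $(r,s)$ or of their cost in states.

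Several of our tools are borrowed. Lemma 3.1 is an instance of state splitting [1]. The treatment of obsolete information as garbage comes from reversible computing [3]. The lower bounds use the rectangle method of communication complexity [8]. Section 4.2 examines the case of equality in a known bound on the spectral radius of a digraph by its degrees [9], using Parry's Markov chain [13].

### 1.3 Overview of Paper

Section 2 gives the definitions and states the threshold theorem. Section 3 presents the transformation. Section 4 shows that the threshold cannot be lowered, and treats automata without hidden states. Section 5 bounds the size of transformed automata from below. Section 6 derives the trade-off between fan-out and weight strength, and Section 7 concludes.

## 2 Fuzzy Finite-State Automata

Throughout, $\Sigma=\{0,\dots,m-1\}$ with $m\ge2$. A nondeterministic finite-state automaton (NFA) has a finite state set $Q$, transitions $\Delta\subseteq Q\times\Sigma\times Q$, a set of start states and a set of final states. It has no empty moves. A state is *occupied* after a string $w$ if a path labeled $w$ leads to it from a start state.

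**Definition 2.1** *An automaton has* type $(r,s)$ *if, for every state $q$ and symbol $a$, at most $r$ transitions labeled $a$ enter $q$ and at most $s$ leave $q$.*

Reversing the transitions and exchanging start and final states turns a NFA of type $(r,s)$ into one of type $(s,r)$ for the reversed language.

**Definition 2.2** *A* FFA *$M$ is a NFA whose transitions carry weights in $(0,1]$. It is* unambiguous *if transitions with the same symbol and target have the same weight. Its* active weight set *$W_M(wa)$ consists of the weights of the transitions $(p,a,q)$ with $p$ occupied after $w$. Its* fuzzy language *assigns to a nonempty string the maximum, over its accepting paths, of the least weight on the path, or $0$ if there is no such path.*

Unambiguity and active weight sets are the notions of [12]. We allow a set of start states, as in the general form of FFAs mentioned there.

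**Definition 2.3** *$M'$ is* equivalent *to $M$ if $W_{M'}(w)=W_M(w)$ for all nonempty $w$. It* realizes *$M$ if there is a value $\iota$, not a weight of $M$, such that $W_{M'}(w)\setminus\{\iota\}=W_M(w)$ for all nonempty $w$.*

Equivalence is again as in [12]. A realization may also contain hidden states, which carry the *idle weight* $\iota$ and are not read out.

We will prove the following theorem:

**Theorem 2.1** *For integers $r,s\ge1$, the following statements are equivalent.*

1. *$rs>m$.*
2. *Every regular language over $\Sigma$ is accepted by a NFA of type $(r,s)$.*
3. *Every FFA over $\Sigma$ is realized by an unambiguous FFA of type $(r,s)$.*
4. *Every FFA over $\Sigma$ has the same fuzzy language as an unambiguous FFA of type $(r,s)$.*

The next lemma lets us work mostly with NFAs.

**Lemma 2.1** *(a) Suppose every NFA with $n+1$ states can be replaced by one of type $(r,s)$ with the same language and at most $N$ states. Then every FFA with $n$ states and weight set $\Theta$ has an unambiguous realization of type $(r,s)$ with at most $|\Theta|N$ states.*

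*(b) For every NFA $A$ there is a FFA $M_A$, with one more state and weights in $\{3/4,1\}$, such that every realization of $M_A$ accepts the language of $A$ for a suitable choice of final states.*

**Proof:** (a) For $\theta\in\Theta$, consider the language $\{w:\theta\in W_M(w)\}$. It has a NFA with $n+1$ states: add a new state $f$ as the only final state, and add $(p,a,f)$ for each transition $(p,a,q)$ of weight $\theta$. Let $A_\theta$ be a NFA of type $(r,s)$ for this language. Give weight $\theta$ to its transitions that enter final states and weight $\iota$ to the others. The disjoint union of the $A_\theta$ realizes $M$. It is unambiguous because a weight depends only on the target state.

(b) Give all transitions of $A$ weight $3/4$. Add a new state, entered from every final state by a transition with symbol $0$ and weight $1$. Then $1\in W_{M_A}(w0)$ exactly when $A$ accepts $w$. In a realization, declare final the states that have an outgoing transition with symbol $0$ and weight $1$. □

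## 3 Automata Transformation

### 3.1 Preliminaries

We first settle the cases in which one degree equals one.

**Lemma 3.1** *The states of any complete deterministic automaton can be split so that the result has type $(m+1,1)$. Hence every regular language has a NFA of type $(m+1,1)$ and a NFA of type $(1,m+1)$.*

**Proof:** Let $D_{pq}$ be the number of symbols leading from $p$ to $q$. The rows of $D$ sum to $m$, so the row vector
$$v=\mathbf 1\sum_{t\ge0}\Big(\frac{D}{m+1}\Big)^t$$
is finite, positive and rational. It satisfies $vD\le(m+1)v$. Scale $v$ to an integer vector and replace each state $q$ by $v_q$ copies.

For fixed $q$ and $a$, the states that move to $q$ on $a$ have at most $(vD)_q\le(m+1)v_q$ copies in total. Distribute their $a$-transitions evenly over the copies of $q$. One copy of the start state is the new start state, and all copies of final states are final. This gives type $(m+1,1)$. Type $(1,m+1)$ follows by reversal. □

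The lemma requires determinization. When both degrees are at least two, this can be avoided. For $r,s\ge2$ with $rs>m$, put
$$\kappa=\min\{r,\;s,\;\sqrt{rs/m}\}>1,\qquad \gamma=\frac{\log m}{\log\kappa}. \tag{1}$$

**Theorem 3.1** *Fix $m$ and $r,s\ge2$ with $rs>m$. Every NFA $A$ with $n$ states can be transformed into a NFA $A'$ of type $(r,s)$ with the same language and $O(n^{2+\gamma}\log n)$ states.*

### 3.2 Transformation Algorithm

The automaton $A'$ follows $A$ one block of input at a time. It records the first part of a block, while gradually guessing the remainder of the block and the state reached at its end. It checks the guess in a single step. It then erases the old state and the recorded symbols gradually.

**Step 1: Block length.** Let $L\ge2$ be least with $\kappa^L\ge m(n+L)$, and put $n'=n+L$. Then $r^L,s^L\ge n'm$ and $(rs)^L\ge n'^2m^{L+2}$. Let $\ell$ be the largest integer in $[1,L-1]$ with $n'm^\ell\le r^L$, and put $\ell'=L-\ell$. We have
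$$X:=n'm^{\ell}\le r^L,\qquad Y:=n'm^{\ell'}\le s^L. \tag{2}$$
The second inequality is immediate if $\ell=L-1$. Otherwise it follows from $r^L<n'm^{\ell+1}$ and the bound on $(rs)^L$.

**Step 2: Block transitions.** Let $P=Q\cup\{z_0,\dots,z_{L-1}\}$, where the $z_c$ are new elements. For $w\in\Sigma^L$ and $p,q\in Q$, write $p\Rightarrow_w q$ if $A$ has a path labeled $w$ from $p$ to $q$. Write $z_c\Rightarrow_w q$ if $q$ is occupied in $A$ after the string formed by the last $c$ symbols of $w$.

Number the pairs $(p,u)\in P\times\Sigma^\ell$ by integers $\langle p,u\rangle\in[0,X)$. Number the pairs $(q,v)\in P\times\Sigma^{\ell'}$ by integers $[q,v]\in[0,Y)$.

**Step 3: Erasing and guessing.** For each *phase* $t=0,\dots,L$, form the tuples $(t,p,x,y,v)$, with $x$ and $y$ integers, such that
$$p\in P,\qquad 0\le x<X/r^t,\qquad 0\le y<Y/s^{L-t},\qquad v\in\Sigma^{|t-\ell'|}.$$
There is a transition labeled $a$ from $(t,p,x,y,v)$ to $(t+1,p,x',y',v')$ if
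$$x'=\lfloor x/r\rfloor,\qquad y=\lfloor y'/s\rfloor,\qquad
\begin{cases}v=av'&\text{for }t<\ell',\\ v'=va&\text{for }t\ge\ell'.\end{cases} \tag{3}$$
Each step thus erases one digit of $x$ and guesses one digit of $y$. By (2), $y=0$ in phase $0$ and $x=0$ in phase $L$.

**Step 4: Checking.** Whenever $u\in\Sigma^\ell$, $v\in\Sigma^{\ell'}$ and $p\Rightarrow_{uv}q$, identify the tuples
$$(L,\,p,\,0,\,[q,v],\,u)\quad\text{and}\quad(0,\,q,\,\langle p,u\rangle,\,0,\,v). \tag{4}$$
The states of $A'$ are the tuples after these identifications.

**Step 5: Start and final states.** A tuple of phase $\ell'$ with second entry $p$ is a *checkpoint for $p$*. The final states of $A'$ are the checkpoints for final states of $A$. Let $I_c$ be the set of states reached from the checkpoints for $z_c$ by reading $0^{L-c}$. The start states of $A'$ are those in $I_0\cup\dots\cup I_{L-1}$.

### 3.3 Example

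Let $m=r=s=4$ and $n=10$. Then $\kappa=2$, $L=6$, $n'=16$, $\ell=4$ and $\ell'=2$.

From a checkpoint for $p$, the automaton records four symbols $u$. By then it has finished guessing two further symbols $v$ and a state $q$. It can continue only if $p\Rightarrow_{uv}q$. In that case (4) reinterprets the obsolete pair $(p,u)$ as a number with six digits in base $4$. The next two steps compare the input with $v$ and arrive at a checkpoint for $q$. The six digits are erased one per step, so they are gone when the next check takes place.

### 3.4 Properties of the Transformation Algorithm

**Lemma 3.2** *$A'$ has type $(r,s)$.*

**Proof:** In (3), the source and the symbol determine the target except for at most $s$ choices of $y'$. The target and the symbol determine the source except for at most $r$ choices of $x$.

Either tuple in (4) determines $(p,u,v,q)$, so each tuple takes part in at most one identification. An identification joins a tuple with no outgoing transitions to one with no incoming transitions. It therefore preserves both bounds. □

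**Lemma 3.3** *$A'$ and $A$ accept the same language.*

**Proof:** Say that a set $Z$ of checkpoints *stands for* $R\subseteq P$ if two conditions hold. First, all members of $Z$ are checkpoints for elements of $R$. Second, for each $p\in R$, every value of $y$ allowed in phase $\ell'$ occurs in a checkpoint for $p$ in $Z$.

Suppose $Z$ stands for $R$, and read a block $uv$ with $|u|=\ell$ and $|v|=\ell'$. After $u$, the states reached are exactly the $(L,p,0,y,u)$ with $p\in R$ and $0\le y<Y$. By (4), those that can continue are the $(0,q,\langle p,u\rangle,0,\tilde v)$ with $p\in R$ and $p\Rightarrow_{u\tilde v}q$. Such a state can read $v$ only if $\tilde v=v$. It then reaches checkpoints for $q$ with every allowed value of $y$. So the set reached after $uv$ stands for
$$\{q:\ p\Rightarrow_{uv}q\text{ for some }p\in R\}.$$

Now let $|w|\equiv c\pmod L$ with $0\le c<L$. Each transition advances the phase by one modulo $L$, so only paths from $I_c$ can accept $w$. Apply the preceding paragraph to the successive blocks of $0^{L-c}w$, beginning with all checkpoints for $z_c$. By Step 2, the set reached stands for the set of states of $A$ occupied after $w$. It contains a final state exactly when $A$ accepts $w$. □

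**Lemma 3.4** *$A'$ has at most $4(L+1)n'^2m^L$ states.*

**Proof:** By (2), $\lceil X/r^t\rceil\le2X^{1-t/L}$ and $\lceil Y/s^{L-t}\rceil\le2Y^{t/L}$. Phase $t$ thus has at most
$$4n'X^{1-t/L}\,Y^{t/L}\,m^{|t-\ell'|}$$
tuples. The logarithm of this bound is convex in $t$, and the bound equals $4n'^2m^L$ at both $t=0$ and $t=L$. □

We can now prove Theorem 3.1. The minimality of $L$ gives $L=O(\log n)$ and $\kappa^L=O(n)$. Hence $m^L=\kappa^{\gamma L}=O(n^\gamma)$, and the theorem follows from the three lemmas. □

## 4 Limits of Transformation

### 4.1 Preliminaries

A single language excludes all pairs with $rs\le m$. Let $\pi(w)\in\mathbb F_2^{\Sigma\times\Sigma}$ count, modulo two, the occurrences in $w$ of each string of length two. Define the regular language
$$K=\{\,w\in(0^m)^*\,1\,\Sigma^*\,1\,(0^m)^*:\ \pi(w)=0\,\}.$$

Let $A$ be a NFA for $K$ with $N$ states. We may assume that every state lies on an accepting path, since deleting the others increases no degree. Let $\alpha(p)$ and $\beta(p)$ be the numbers of distinct symbols on the transitions leaving and entering $p$, respectively.

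**Lemma 4.1** *Every state $p$ has $\alpha(p)\le1$ or $\beta(p)\le1$. In particular, $\alpha(p)\beta(p)\le m$.*

**Proof:** Otherwise there are strings $xa,x'a'$ leading from start states to $p$ and strings $by,b'y'$ leading from $p$ to final states, with $a\ne a'$ and $b\ne b'$. All four concatenations lie in $K$.

Writing $e_{ab}$ for a unit vector, we have $\pi(xaby)=\pi(xa)+\pi(by)+e_{ab}$. Adding the four equations of this form gives $0=e_{ab}+e_{ab'}+e_{a'b}+e_{a'b'}$, which is false. □

We regard $A$ as a directed multigraph and put $z=0^{mN}$.

**Lemma 4.2** *Some accepting path for a string in $z1\Sigma^*1z$ meets a strongly connected component of spectral radius at least $m$.*

**Proof:** For strings that begin and end with $1$, let $y\circ y'$ denote concatenation with the two adjacent $1$s merged. Then $\pi(y\circ y')=\pi(y)+\pi(y')$. Fix one string in $1\Sigma^*1$ for each value that $\pi$ takes on this set. For $v\in\Sigma^t$, let $y_v$ be the fixed string with $\pi(y_v)=\pi(1v1)$. Then
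$$z\,(1v1\circ y_v\circ101)\,z\in K .$$
Indeed, the occurrences of $00$ in the two copies of $z$ cancel, and the two junctions with $z$ cancel $\pi(101)$.

This gives $m^t$ accepted strings of the required form and of length at most $t+O(1)$. The paths of such length that meet only components of spectral radius below $m$ number $o(m^t)$. □

### 4.2 The Threshold

**Theorem 4.1** *If $K$ is accepted by a NFA of type $(r,s)$, then $rs>m$.*

**Proof:** Suppose $rs\le m$. Take the path and the component $C$ of Lemma 4.2. Let $\rho\ge m$ be the spectral radius of $C$, and let $\xi$ and $\eta$ be positive right and left eigenvectors for $\rho$.

Consider the Markov chain that follows each transition from $p$ to $q$ within $C$ with probability $\xi_q/(\rho\xi_p)$. Its stationary distribution is proportional to $\eta_p\xi_p$. In the stationary chain, the probability of that transition given its target is $\eta_p/(\rho\eta_q)$. Since source and target have the same distribution, the entropy of a transition given its source is $\log\rho$, and so is its entropy given its target.

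At most $s\alpha(p)$ transitions of $A$ leave $p$, and at most $r\beta(p)$ enter it. With expectations taken over the stationary distribution,
$$\log\rho\le\mathbb E\log(s\alpha(p)),\qquad \log\rho\le\mathbb E\log(r\beta(p)). \tag{5}$$
Adding these inequalities and using Lemma 4.1, we get
$$2\log m\le2\log\rho\le\log(rs)+\mathbb E\log(\alpha(p)\beta(p))\le2\log m .$$
Hence $\rho=rs=m$, and equality holds in (5). Every $p\in C$ therefore has exactly $s\alpha(p)$ outgoing transitions within $C$, equally likely given their source. It also has exactly $r\beta(p)$ incoming transitions within $C$, equally likely given their target. These numbers exhaust the degree bounds, so no transition enters or leaves $C$. The whole accepting path thus lies in $C$.

Let $p_i$ be the state on this path after $i$ symbols. Two of $p_0,p_m,\dots,p_{mN}$ coincide, which gives a closed walk whose length $t$ is a positive multiple of $m$. The product of the transition probabilities along it telescopes, so
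$$m^t=\prod_i s\,\alpha(p_i),$$
where $i$ runs over the $t$ steps of the walk.

If $m\nmid i$, then the prefix $0^i$ can only be followed by $0$ in a string of $K$, and so $\alpha(p_i)=1$. Thus $m^t\le s^tm^{t/m}$. This gives $r=m/s\le m^{1/m}<2$, that is, $r=1$.

The same argument for the suffix $z$, with $\beta$ and the probabilities given the target, yields $s=1$. Then $m=rs=1$, a contradiction. □

We now return to the proof of Theorem 2.1. Statement 1 implies statement 2 by Lemma 3.1 and Theorem 3.1. Statement 2 implies statement 3 by Lemma 2.1(a).

Statement 2 implies statement 4 by the usual decomposition into level sets [15]. For each weight $\theta$, the strings of membership at least $\theta$ form a regular language. Take a NFA of type $(r,s)$ for it, give all its transitions weight $\theta$, and form the disjoint union over $\theta$.

Conversely, each of statements 2, 3 and 4 yields a NFA of type $(r,s)$ for $K$. For statement 3 we use Lemma 2.1(b), and for statement 4 the characteristic function of $K$. Theorem 4.1 then gives statement 1. □

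### 4.3 Automata without Hidden States

If every occupied state must display an active weight, guessing no longer helps.

**Theorem 4.2** *Let $r,s\ge1$. Every FFA over $\Sigma$ is equivalent to an unambiguous FFA of type $(r,s)$ if and only if $r>m$.*

**Proof:** Let $r>m$. Form the deterministic automaton whose state is the set of transitions of $M$ used in the last step, with a separate start state. Split it by Lemma 3.1 and delete the copies of the empty set. Each state entered by a transition now determines a nonempty active weight set $W$.

For each weight $\theta$ of $M$, take a copy of this automaton. In that copy, give the transitions entering such a state the weight $\theta$ if $\theta\in W$, and $\min W$ otherwise. The disjoint union is unambiguous, has type $(m+1,1)$, and is equivalent to $M$.

For the converse, let $M$ have a start state and states $q_a$ for $a\in\Sigma$, with every state moving to $q_a$ on $a$. Give all transitions leaving a state the same weight, and use different weights for the $m+1$ states. Suppose $M'$ is equivalent to $M$ and has indegree at most $m$. Let $U$ be the set of reachable states of $M'$ that have an outgoing transition.

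If $p\in U$ is occupied after $w$, the weight of any transition leaving $p$ reveals the last symbol of $w$, or reveals that $w$ is empty. So all transitions from $U$ into $p$ carry the same symbol. There are therefore at most $m$ of them, and there are none if $p$ is a start state.

Walk backward in $U$, taking each incoming transition with probability $1/m$ and stopping with the remaining probability. From every state the walk can reach a start state, where it stops. Its probability of surviving $t$ steps thus tends to zero, so $U$ contains $o(m^t)$ paths of length $t$. But every $w\in\Sigma^t$ labels such a path, because $W_M(w0)\ne\emptyset$. □

## 5 Scaling of Transformed Automata

### 5.1 Preliminaries

Fix $r,s\ge2$ with $rs>m$. Let $N(n)$ be the least number of states that suffices to bring every NFA with at most $n$ states into type $(r,s)$. Put
$$\lambda=\limsup_{n\to\infty}\frac{\log N(n)}{\log n}.$$
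By Lemma 2.1, $\lambda$ is also the exponent for realizing FFAs with a fixed number, at least two, of weights. By reversal we may assume $r\le s$.

**Theorem 5.1** *With $\gamma$ as in (1),*
$$\max\{2,\gamma/4\}\le\lambda\le2+\gamma .$$
*More precisely, if $r<m$ and $s'=\min\{s,m\}$, then*
$$\lambda\ge\frac{\log s'}{\log(rs'/m)}, \tag{6}$$
*and (6) holds even when the given automata are deterministic. In particular, $\gamma\le\lambda\le\gamma+2$ whenever $s\ge rm$.*

| $m$ | $(r,s)$ | lower bound on $\lambda$ | upper bound on $\lambda$ |
|---|---|---|---|
| 2 | (2, 2) | 2 | 4 |
| 3 | (2, 2) | 2.40 | 9.64 |
| 256 | (2, 512) | 8 | 10 |
| 99 | (10, 10) | 229 | 917 |

Table 1: **Cost of Bounded Degrees:** The exponent is large near the threshold. With one more input symbol, the transformations in the second and fourth rows are impossible in general.

### 5.2 Automata That Force Long Predictions

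To prove (6), put $\bar r=\log_m r$, $\bar s=\log_m s'$ and $\tau_0=(\bar r+\bar s-1)/\bar s$. Then $0<\tau_0<1$, and the right side of (6) is $1/\tau_0$.

Fix a rational $\tau\in(\tau_0,1)$ and an integer $k\ge2$. Let $\ell$ be large with $\tau\ell$ an integer. We call the elements of $\Gamma=\Sigma^\ell$ *blocks* and put $G=m^\ell$. Let $h(u)$ be the block $u$ with all but its first $\tau\ell$ symbols replaced by $0$. Each value of $h$ has $G^{1-\tau}$ preimages.

Put $c=\lceil2\log_2G\rceil+3$. There is a matrix $\chi:\Gamma\times\Gamma\to\mathbb F_2$ with no $c\times c$ submatrix of the form $f(u)+g(u')$. Indeed, a random matrix has such a submatrix with probability at most $G^{2c}2^{2c-c^2}<1$.

For a string of blocks $u_1\cdots u_T$, form the $k^2+1$ sums
$$\Psi=\sum_t\chi(u_t,u_{t+1}),\qquad
\Phi_{ij}=\sum_{t\equiv j\ (\mathrm{mod}\ k)}\chi(h(u_t),u_{t+i})\quad(1\le i,j\le k),$$
each over those $t$ for which both blocks exist. Some vector of values is taken by at least $2^{-k^2-1}G^T$ strings for infinitely many multiples $T$ of $k$. Let $J$ consist of the strings that have this vector of sums and a number of blocks divisible by $k$.

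A deterministic automaton for $J$ stores the current partial block, the preceding block, the values of $h$ on the last $k$ blocks, the block count modulo $k$, and the sums. It has $O_k(G^{\tau k+2})$ states.

Now consider any NFA for $J$ and a state $p$. Its *prefixes* are the strings of one or more blocks leading from a start state to $p$. Its *suffixes* are the strings of $k$ or more blocks leading from $p$ to a final state.

**Lemma 5.1** *A state that has a prefix and a suffix is of at least one of the following kinds.*

1. *The last block of its prefixes takes fewer than $c$ values.*
2. *The image under $h$ of that last block takes fewer than $c$ values, and so does the first block of its suffixes.*
3. *Each of the first $k$ blocks of its suffixes takes fewer than $c$ values.*

**Proof:** Every prefix $x$ and suffix $y$ satisfy $xy\in J$. Hence all prefixes have the same number $j$ of blocks modulo $k$. Let $u$ be the last block of $x$, and let $y_i$ be the $i$-th block of $y$.

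The only term of $\Psi(xy)$ involving both $x$ and $y$ is $\chi(u,y_1)$. Since $\Psi(xy)$ is constant, this term is a function of $x$ plus a function of $y$. Choose one prefix for each value of $u$ and one suffix for each value of $y_1$. The property of $\chi$ then shows that $u$ or $y_1$ takes fewer than $c$ values.

Likewise, since $i\le k$, the only term of $\Phi_{ij}(xy)$ involving both $x$ and $y$ is $\chi(h(u),y_i)$. So for each $i\le k$, either $h(u)$ or $y_i$ takes fewer than $c$ values. The lemma follows from these two alternatives. □

**Lemma 5.2** *For large $\ell$, every NFA of type $(r,s)$ for $J$ has more than $G^{k-1}$ states.*

**Proof:** Suppose it has $N\le G^{k-1}$ states. Assign one kind to each state covered by Lemma 5.1. Let $T$ be one of the lengths selected above. For each string of $J$ with $T$ blocks, fix an accepting path, and let $p_t$ be its state after $t$ blocks. Some set $\mathcal W$ of at least $2^{-k^2-1}(G/3)^T$ strings shares the same sequence of kinds for $p_1,\dots,p_{T-k}$. Let kind $i$ occur $T_i$ times in this sequence. We bound $|\mathcal W|$ in three ways.

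Going forward, choose $p_0$ and then alternately the next block and the next state. A state of kind 2 or 3 leaves at most $c$ choices for the block, and there are at most $s^\ell$ choices for the state. Thus
$$|\mathcal W|\le N s^{\ell T}c^T\,G^{\,T-T_2-T_3}.$$

Going backward from $p_T$, a state of kind 1 leaves at most $c$ choices for the preceding block, and a state of kind 2 leaves at most $cG^{1-\tau}$. Thus
$$|\mathcal W|\le N r^{\ell T}c^T\,G^{\,T-T_1-\tau T_2}.$$

Finally, at least $T_3/k$ of the times of kind 3 are congruent modulo $k$. The groups of $k$ blocks following these times are disjoint, and each has at most $Nc^k\le c^kG^{k-1}$ possible contents. Thus
$$|\mathcal W|\le c^T\,G^{\,T-T_3/k}.$$

Let $T\to\infty$ along a subsequence on which $T_i/T\to x_i$, and put $\varepsilon=\log_G(3c)$. Comparing the three bounds with the lower bound on $|\mathcal W|$, and using $x_2\le1$, we obtain
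$$x_2\le\bar s+\varepsilon,\qquad x_1+\tau x_2\le\bar r+\varepsilon,\qquad x_3\le k\varepsilon .$$
Consequently
$$1=x_1+x_2+x_3\le\bar r+(1-\tau)\bar s+(k+2)\varepsilon .$$
But $\bar r+(1-\tau)\bar s<1$ because $\tau>\tau_0$, and $\varepsilon\to0$ as $\ell\to\infty$. This is a contradiction. □

We now prove Theorem 5.1. The upper bound is Theorem 3.1. Lemma 5.2 gives $\lambda\ge(k-1)/(\tau k+2)$. Letting $k\to\infty$ and $\tau\to\tau_0$ proves (6).

The bound $\lambda\ge2$ is a standard count. Each of the $2^{n^2}$ subsets of $\{0^i10^j:0\le i,j<n\}$ has a NFA with $2n$ states. There are at most $4^N(N+1)^{smN}$ NFAs with $N$ states and outdegree at most $s$. Hence $N(2n)=\Omega(n^2/\log n)$.

If $r\ge m$, then $\gamma\le2\le\lambda$. If $r<m$, then $s'>\sqrt m$ and $\kappa\ge\sqrt{rs'/m}$, so (6) gives $\lambda\ge\gamma/4$. If moreover $s\ge rm$, then $\kappa=r$ and the right side of (6) equals $\gamma$. □

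## 6 Network Stability Analysis

### 6.1 Network Architecture

The network of [12] for an unambiguous FFA has one neuron $S_q$ for each state $q$. Initially $S_q=1$ for start states and $S_q=0$ otherwise. On symbol $a$, the neuron receives the input
$$x_q=\sum_{(p,a,q)\in\Delta}S_p\;-\;\begin{cases}0&\text{if }(q,a,q)\in\Delta,\\ S_q&\text{otherwise,}\end{cases}$$
and computes
$$S_q'=\theta\,\sigma\big(H(x_q/\theta-1/2)\big),\qquad\sigma(x)=\frac1{1+e^{-x}} .$$
Here $H>0$ is the *weight strength*, and $\theta$ is the common weight of the $a$-transitions entering $q$. If there are none, $\theta$ may be any weight of the automaton. With outdegree $s$, a neuron has at most $s+1$ outgoing connections per symbol.

**Definition 6.1** *The network is* stable *if after every nonempty string $S_q>\theta/2$ for the occupied states and $S_q<\theta/2$ for the others, where $\theta$ is the value used in the last update of $S_q$.*

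We assume that all weights, including the idle weight, exceed $1/2$. Condition (2) of Theorem 6.1 in [12] already requires this.

### 6.2 Fan-Out and Weight Strength

The inhibitory term in $x_q$ can cancel the input of a state that is occupied twice in a row. We exclude this situation and check stability directly, by bounding low and high signals in the manner of [4, 11].

**Lemma 6.1** *Consider an unambiguous FFA with indegree at most $r$ and weights in $[1/2+\delta,1]$, where $\delta>0$. Suppose no state is occupied at two consecutive times. Its network is stable if*
$$H\ge\frac4\delta\ln\frac2\delta\qquad\text{and}\qquad e^{H/2}\ge2e\,rH. \tag{7}$$

**Proof:** Put $\varepsilon=1/(2rH)\le\delta/4$. We show by induction that unoccupied states have output at most $\varepsilon$ and occupied states have output at least $1/2+\delta/2$. This holds initially.

If $q$ is unoccupied after the next symbol, all its predecessors on that symbol are unoccupied now. Hence $x_q/\theta\le2r\varepsilon=1/H$, and
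$$S_q'\le\theta e^{1-H/2}\le\theta\varepsilon<\theta/2 .$$

If $q$ is occupied after the next symbol, some predecessor is occupied now and $q$ is not. Hence $x_q/\theta\ge x_q\ge1/2+\delta/4$, and
$$S_q'\ge(1/2+\delta)\,\sigma(H\delta/4)\ge1/2+\delta-e^{-H\delta/4}\ge1/2+\delta/2>\theta/2 .\qquad\square$$

Conversely, stability limits the indegree. Let $M_K$ be the FFA that Lemma 2.1(b) associates with some NFA for $K$.

**Lemma 6.2** *Suppose an unambiguous realization of $M_K$ has outdegree at most $s$ and a network that is stable at weight strength $H$. Then $K$ has a NFA of type $(r,s)$ with $r<60e^{H/2}$.*

**Proof:** Choose final states as in Lemma 2.1(b), and let $Z$ be the set of states from which a final state can be reached. The states in $Z$ form a NFA for $K$, and all their predecessors lie in $Z$. No string of $K$ begins with $01$, so no state of $Z$ is occupied after a string that does.

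Fix a symbol $a$. Let $S$ and $S'$ be the outputs after $01$ and $01a$. Every state $p$ satisfies
$$S_p+S_p'\ge\tfrac14e^{-2-H/2}. \tag{8}$$
If $S_p>1/H$, this follows from $1/H>e^{-H/2}$. Otherwise $x_p/\theta\ge-2/H$, so $S_p'\ge\frac12\sigma(-2-H/2)\ge\frac14e^{-2-H/2}$.

Let $q\in Z$ have $d$ predecessors on $a$. Since $q$ is unoccupied after $01$ and after $01a$, stability gives $S_q<1/2$ and $x_q<1/2$. Hence the sum of $S_p$ over these predecessors is less than $1$. Reading a second $a$ shows the same for the sum of $S'_p$. With (8), we get $d<8e^2e^{H/2}<60e^{H/2}$. □

We obtain the following theorem:

**Theorem 6.1** *Let $1\le s\le m$ and $0<\delta\le1/4$.*

1. *Suppose $H$ satisfies (7) with $r=\lfloor m/s\rfloor+1$. Then every FFA over $\Sigma$ with weights in $[1/2+\delta,1]$ has an unambiguous realization of outdegree at most $s$ whose network is stable. For fixed $m$ and $s\ge2$, the number of neurons is polynomial in the number of states of the given FFA.*
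2. *If $H\le2\ln(m/s)-2\ln60$, then $M_K$ has no such realization of any size.*

*For fixed $\delta$, the weight strength needed to serve all these FFAs is therefore*
$$2\ln\frac ms+O\Big(\ln\ln\frac{3m}s\Big).$$

**Proof:** In statement 1 we have $r\ge2$ and $rs>m$. Theorem 2.1 gives a realization of type $(r,s)$, whose idle weight we choose in $[1/2+\delta,1]$. For $s\ge2$ its size is polynomial by Theorem 3.1 and Lemma 2.1(a).

Attach to each state a bit that is $0$ at the start and changes with every transition. This doubles the size and preserves the type, unambiguity and active weight sets. No state is now occupied at two consecutive times, so Lemma 6.1 applies.

For statement 2, Lemma 6.2 and Theorem 4.1 show that stability requires $60e^{H/2}s>m$. □

For $s=m$ we have $r=2$. The weight strength then depends only on $\delta$, and not on the size of the automaton or of the alphabet.

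## 7 Conclusions

We have determined which pairs of indegree and outdegree a transformation of finite-state automata can always attain. Their product must exceed the size of the alphabet, and this condition is sufficient. Hidden states are what allows one degree to be traded for the other, since without them the indegree alone must exceed the size of the alphabet. In the networks of [12], multiplying the outdegree by a factor $f$ saves about $2\ln f$ in weight strength, until a constant weight strength is reached.

When both degrees are at least two, the cost in states is polynomial, with an exponent that is necessarily large near the threshold. We have determined that exponent to within a factor of five in general, and to within an additive constant of two when $s\ge rm$. Its exact value remains open, even for $m=r=s=2$. It would also be interesting to decide whether an individual regular language has an automaton of a given type, as can be done for type $(1,1)$ [14]. Background on automata and on the Perron–Frobenius theory used above can be found in [7, 10].

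## References

[1] R. Adler, D. Coppersmith, and M. Hassner, "Algorithms for sliding block codes," *IEEE Transactions on Information Theory*, vol. 29, no. 1, pp. 5–22, 1983.

[2] H. B. Axelsen, M. Holzer, and M. Kutrib, "The degree of irreversibility in deterministic finite automata," *International Journal of Foundations of Computer Science*, vol. 28, no. 5, pp. 503–522, 2017.

[3] C. H. Bennett, "Logical reversibility of computation," *IBM Journal of Research and Development*, vol. 17, pp. 525–532, 1973.

[4] R. Carrasco, M. Forcada, M. Valdés-Muñoz, and R. Ñeco, "Stable encoding of finite-state machines in discrete-time recurrent neural nets with sigmoid units," *Neural Computation*, vol. 12, no. 9, pp. 2129–2174, 2000.

[5] R. Carrasco, J. Oncina, and M. Forcada, "Efficient encodings of finite automata in discrete-time recurrent neural networks," in *Proceedings of the International Conference on Artificial Neural Networks*, 1999.

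[6] J. Goldstine, C. Kintala, and D. Wotschke, "On measuring nondeterminism in regular languages," *Information and Computation*, vol. 86, no. 2, pp. 179–194, 1990.

[7] J. Hopcroft and J. Ullman, *Introduction to Automata Theory, Languages, and Computation*. Addison-Wesley, 1979.

[8] E. Kushilevitz and N. Nisan, *Communication Complexity*. Cambridge University Press, 1997.

[9] J. Kwapisz, "On the spectral radius of a directed graph," *Journal of Graph Theory*, vol. 23, no. 4, pp. 405–411, 1996.

[10] D. Lind and B. Marcus, *An Introduction to Symbolic Dynamics and Coding*. Cambridge University Press, 1995.

[11] C. Omlin and C. Giles, "Constructing deterministic finite-state automata in recurrent neural networks," *Journal of the ACM*, vol. 43, no. 6, pp. 937–972, 1996.

[12] C. Omlin, C. Giles, and K. Thornber, "Equivalence in knowledge representation: Automata, recurrent neural networks, and dynamical fuzzy systems," manuscript. A version appeared in *Proceedings of the IEEE*, vol. 87, no. 9, 1999.

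[13] W. Parry, "Intrinsic Markov chains," *Transactions of the American Mathematical Society*, vol. 112, pp. 55–66, 1964.

[14] J.-É. Pin, "On reversible automata," in *LATIN '92*, Lecture Notes in Computer Science 583, pp. 401–416, Springer, 1992.

[15] M. Thomason and P. Marinos, "Deterministic acceptors of regular fuzzy languages," *IEEE Transactions on Systems, Man, and Cybernetics*, vol. 4, pp. 228–230, 1974.
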